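\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{remarks}{\medskip\noindent\textbf{Remarks}\begin{itemize}[label=--,leftmargin=*]}{\end{itemize}}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Loss}{\mathit{Loss}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lh}{\hat{l}}
\newcommand{\jh}{\hat{\jmath}}

\title{Nearly ignorable model selection with applications to cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a randomized rule that chooses among $L$ candidates by a criterion such as cross-validation or AIC, and whose choice can almost be ignored in later inference. For independent observations and an arbitrary criterion, the law of the whole data set given the choice is within $\chi^2$-divergence $\eta$ of its unconditional law, where $\eta$ is set by the user. Hence every level $\alpha$ test designed for a fixed candidate has conditional level at most $\alpha+\sqrt{\eta\alpha}$, in finite samples and in any dimension. Under a moment condition and a concentration condition on the losses of the candidates, the cross-validated version of the rule also satisfies an oracle inequality. We verify these conditions for the Lasso with a well-conditioned Gaussian design, Gaussian noise and sparsity $s$ satisfying $s\log^5(np)=o(n)$. On a grid of polylogarithmic size that contains a penalty of the usual order, the selected Lasso has $L^2$ loss at most $1+o(1)$ times the best loss on the grid, plus $O((\log\log n)^{5/2}/\sqrt n)$. At the same time, the selective pivot for a fixed penalty has vanishing average conditional error. The price of ignorability is of order $\log^2(L\log n)/\eta$. It appears in the oracle inequality and in the logarithm of the number of evaluations of the criterion, and we show that the order $\log^2L/\eta$ is unavoidable in both places.
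\end{abstract}

\section{Introduction}

Inference that follows a data-driven choice has to account for that choice. For the Lasso with a penalty fixed in advance, \citet{lee} showed how to do so exactly in the Gaussian linear model. In practice the penalty is also chosen from the data. The analyst computes a vector $\Err$ of cross-validation errors, one for each of $L$ candidates, and takes its minimizer. A step of this kind comes before many other tests and intervals whose theory treats the tuning parameter as a constant.

The usual remedy is to condition on this step. \citet{loftus} and \citet{katsuoka} describe the selection event of cross-validation for Gaussian data. \citet{mxt} add Gaussian noise of order $n^{-1/2}$ to $\Err$. With a fixed number of predictors, this makes $\Err$ and the test statistic jointly asymptotically Gaussian, and a truncated Gaussian pivot follows. \citet{blackbox} and \citet{heliu} learn or sample the conditional law by rerunning the selection. All of these methods need a parametric model or a central limit theorem for the statistics that drive the selection.

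A remark of \citet[Section 4.3]{mxt} suggests a different aim. When all candidates converge to the same limit, their noise dominates the differences between cross-validation errors, and no adjustment for cross-validation is needed. In that situation the choice is asymptotically uniform on the grid, so it has stopped responding to differences in risk, such as those of order $s\log p/n$ that matter for the Lasso. We ask whether one can have both properties. \emph{Is there a randomized cross-validation that can be ignored whatever the learning algorithms and the later analysis are, and that still tunes as well as an oracle?}

No rule that looks only at the vector $\Err$ can do this. Such a rule has to respond differently to $\Err=(0,1)$ and $\Err=(1,0)$. If an unstable learning algorithm produces each vector with probability $1/2$, then the choice depends strongly on the data. We show that the obstacle disappears if the criterion is recomputed on nested subsamples, which may contain nearly all observations, and is smoothed in a particular way before noise is added. Our results are the following.

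\begin{enumerate}
\item \textbf{Ignorability for every criterion.} Given any output of our rule, the data have a law within $\chi^2$-divergence $\eta$ of their original law (Theorem \ref{thm:ignorable}). The only assumption is that the observations are independent. All of the data remain available for inference.

\item \textbf{Accuracy.} Call $\Err_l-\min_k\Err_k$ the regret of candidate $l$. With high probability, the $\delta$-quantile of the regret of the chosen candidate is at most twice the smallest $(1-\delta)$-quantile among all candidates, provided the latter lies between $1/n$ and $n$ (Theorem \ref{thm:accuracy}). For a fixed subsampling rate and failure probability, $\log(1/\delta)$ is of order $\log^2(L\log n)/\eta$. For $K$-fold cross-validation, under a moment condition and concentration of the losses, this gives an oracle inequality (Theorem \ref{thm:cv}).

\item \textbf{Cross-validated Lasso.} For sparse regression with a well-conditioned Gaussian design and Gaussian noise, where $p$ may be much larger than $n$, we verify the concentration condition for every positive penalty. The rule then attains the best loss on the grid, with leading constant one and a small additive remainder. The pivot of \citet{lee}, used with no correction for tuning, has vanishing average conditional error (Theorem \ref{thm:lasso}).

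\item \textbf{The price of ignorability.} The order $\log^2L/\eta$ cannot be improved in the squared remainder of the oracle inequality, in $\log(1/\delta)$, or, for rules that use the criterion as a black box, in the logarithm of the number of evaluations (Theorem \ref{thm:lower}).
\end{enumerate}

These results concern a modified rule and say nothing about the ordinary minimizer of $\Err$. Our constants are large and the rule is expensive to compute, so the contribution is to determine what is possible.

It is well known that a choice carrying little information about the data needs little correction; see \citet{dwork}, \citet{russo}, \citet{zrnic} and \citet{banerjee}. Our notion of ignorability is a variant of perfect generalization \citep{cummings} and typical stability \citep{bassily}, which are in turn related to replicability \citep{bun}. The difficulty lies in achieving it for a criterion about which nothing is known. The standard constructions calibrate noise to a known sensitivity or concentration bound, as in the private validation method of \citet{chaudhuri}. Alternatively they evaluate the criterion on many disjoint blocks \citep{nissim}, which tunes the algorithm for a much smaller sample. The closest work is the private evaluation of untrusted functions by \citet{linder}. Differential privacy yields a guarantee like ours when its parameter is of order $\sqrt{\eta/n}$. At that level, their accuracy guarantee involves the worst case over deletions of at least order $\sqrt{n/\eta}$ observations. Ours involves only quantiles of the sampling distribution of the criterion, at a level that depends on $n$ through $\log\log n$.

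\subsection{Outline}
Section \ref{sec:framework} defines the rule for a general criterion and states its two guarantees. Section \ref{sec:cv} treats $K$-fold cross-validation and Section \ref{sec:lasso} the cross-validated Lasso. Section \ref{sec:lower} gives the lower bounds. Proofs that are not in the text are in Appendix \ref{sec:proofs}.

\section{General framework for ignorable selection}\label{sec:framework}

The data $S=(S_1,\ldots,S_n)$, $n\geq2$, consist of independent observations with values in any measurable space. They need not be identically distributed, so regression with a fixed design is included. We work with three objects.

\begin{itemize}
\item A \emph{criterion} assigns to each $I\subset[n]=\{1,\ldots,n\}$ a vector $\Err(I)\in\R^L$ that is a measurable function of $S_I=(S_i)_{i\in I}$. The \emph{regret} of candidate $l$ is
\[
G_l(I)=\Err_l(I)-\min_k\Err_k(I).
\]
\textbf{Example:} $\Err(I)$ is the cross-validation curve computed from $S_I$, or the vector of AIC values of $L$ models.

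\item A \emph{rule} $\lh$ is a randomized function of $S$ with values in $[L]$. We write $w_l(S)=\P(\lh=l\mid S)$.

\item A rule is \emph{$\eta$-ignorable} if
\begin{equation}\label{eq:ignorable}
\Var w_l(S)\leq\eta\,\bigl(\E w_l(S)\bigr)^2\qquad\text{for every }l.
\end{equation}
The post-selection law of $S$ given $\lh=l$ has density $w_l/\E w_l$ with respect to the pre-selection law. Thus \eqref{eq:ignorable} says that the $\chi^2$-divergence between the two laws is at most $\eta$, for every possible outcome $l$, however unlikely.
\end{itemize}

\subsection{Inference after an ignorable rule}

The next proposition collects two standard consequences of \eqref{eq:ignorable}. In part (b), $M$ is the outcome of a further selection step that uses candidate $l$, such as the active set and signs of the Lasso.

\begin{proposition}[Procedures for a fixed candidate remain valid]\label{prop:transfer}
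Let $\lh$ be $\eta$-ignorable, and fix $l$ with $\P(\lh=l)>0$.
\begin{enumerate}[label=(\alph*)]
\item If an event determined by $S$ has probability at most $\alpha$, then its probability given $\lh=l$ is at most $\alpha+\sqrt{\eta\alpha}$.
\item Let $M=M(S)$ be any statistic and $\mathcal P=\mathcal P(S)$ a real-valued pivot. Let $d(M)$ be the Kolmogorov distance between $\mathrm{Unif}(0,1)$ and the law of $\mathcal P$ given $M$. Let $d^*(M)$ be the same distance for the law of $\mathcal P$ given $M$ and $\lh=l$. Set both to zero at values of $M$ for which no inference is reported. Then
\[
\E\bigl[d^*(M)\mid\lh=l\bigr]\leq\E\,d(M)+\tfrac32\sqrt\eta .
\]
\end{enumerate}
\end{proposition}

\subsection{Smoothing an arbitrary statistic}

Fix $\varepsilon\in(0,1/2]$. For $I\subset[n]$, let $I'$ be obtained by deleting each element of $I$ independently with probability $\varepsilon$, and let $I''$ be obtained from $I'$ in the same way. For a real function $f$ on the subsets of $[n]$, define
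\begin{equation}\label{eq:smooth}
(\mathcal Hf)(I)=-\log\E\left[\frac{1}{\E\bigl[e^{f(I'')}\mid I'\bigr]}\right].
\end{equation}
The expectations in \eqref{eq:smooth} are over the deletions only. The inner one takes a soft maximum of $f$ over subsamples, and the outer one takes a soft minimum of the result. The paper rests on the following deterministic inequality.

\begin{lemma}[Two rounds of deletion]\label{lem:smooth}
If $f$ takes values in $[0,b]$, then so does $H=\mathcal Hf$, and for every $I\subset[n]$,
\begin{equation}\label{eq:gradient}
\sum_{i\in I}\bigl(H(I\setminus i)-H(I)\bigr)^2\leq\frac{4b}{\varepsilon},
\end{equation}
\begin{equation}\label{eq:sandwich}
e^{H(I)}\leq\E e^{f(I'')},\qquad e^{-H(I)}\leq\E e^{-f(I'')}.
\end{equation}
\end{lemma}

\begin{proof}
Write $(Uf)(I)=\log\E e^{f(I')}$ and $g=Uf$, so that $H=-U(-g)$. The range of $H$ is clear, and both parts of \eqref{eq:sandwich} follow from Jensen's inequality for $x\mapsto1/x$.

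We first show that, whenever the values of $f$ lie in an interval of length $b$,
\begin{equation}\label{eq:onesided}
\sum_{i\in I}\bigl(Uf(I\setminus i)-Uf(I)\bigr)_+^2\leq\frac{2b}{\varepsilon}.
\end{equation}
Let $\mu$ be the law of $I'$, and let $\nu(T)=\mu(T)e^{f(T)-Uf(I)}$. Then $\mathrm{KL}(\nu\|\mu)=\E_\nu f-Uf(I)\leq b$. Put $x_i=Uf(I\setminus i)-Uf(I)$. Given $i\notin I'$, the set $I'$ has the law of $(I\setminus i)'$, so $\nu(i\notin T)=\varepsilon e^{x_i}$. Since $\mu$ is a product measure, $\mathrm{KL}(\nu\|\mu)$ is at least the sum of the divergences between the marginals. With $\psi(r)=r\log r-r+1\geq0$, the $i$-th of these is
\[
\varepsilon\,\psi(e^{x_i})+(1-\varepsilon)\,\psi\Bigl(\frac{1-\varepsilon e^{x_i}}{1-\varepsilon}\Bigr)
\geq\varepsilon\int_0^{x_i}ye^y\,dy\geq\frac\varepsilon2(x_i)_+^2 .
\]
This proves \eqref{eq:onesided}.

Applying \eqref{eq:onesided} to $-g$ gives $\sum_i(H(I)-H(I\setminus i))_+^2\leq2b/\varepsilon$. For the opposite sign, let $\tilde\nu(T)=\mu(T)e^{H(I)-g(T)}$, which is a probability measure. Since $I'\setminus i$ has the law of $(I\setminus i)'$, Jensen's inequality gives
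\[
H(I\setminus i)-H(I)=-\log\E_{\tilde\nu}\,e^{-(g(T\setminus i)-g(T))}\leq\E_{\tilde\nu}\bigl(g(T\setminus i)-g(T)\bigr)_+ .
\]
Therefore, by \eqref{eq:onesided} applied to $f$ at the set $T$,
\[
\sum_{i\in I}\bigl(H(I\setminus i)-H(I)\bigr)_+^2\leq\E_{\tilde\nu}\sum_{i\in T}\bigl(g(T\setminus i)-g(T)\bigr)_+^2\leq\frac{2b}{\varepsilon}.
\]
Adding the two bounds gives \eqref{eq:gradient}.
\end{proof}

\begin{remarks}
\item For a statistic $A$ with values in $[0,1]$, the smoothed version $\mathcal H(bA)/b$ has squared leave-one-out differences summing to at most $4/(\varepsilon b)$. This is small for large $b$, even when the subsamples contain most of the data. For ordinary bagging the corresponding bound of \citet{soloff} is of order $(1-\varepsilon)/\varepsilon$, which is small only if most of the data are deleted.
\item One round of deletion is not enough. If $f(I)=b\,\mathbb I\{1\in I\}$, then deleting the first observation lowers $Uf$ by nearly $b$. The second round controls differences of this sign and preserves the bound on the others.
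\item The composition \eqref{eq:smooth} is an entropic analogue of the double regularization of \citet{lasry}. The argument for \eqref{eq:onesided} follows the entropic proof of Chang's inequality by \citet{impagliazzo}.
\end{remarks}

\subsection{Randomized selection rule}\label{sec:rule}

Besides $\varepsilon$, the rule has an ignorability level $\eta\in(0,1/4]$ and a failure probability $\zeta\in(0,1)$. Since the relevant scale of the regret is unknown, we use the thresholds $t_j=2^{j-1}/n$ for $1\leq j<J$ and $t_J=\infty$, where $J=\lceil2\log_2n\rceil+2$. Set
\begin{equation}\label{eq:parameters}
\tau=\log\frac{4L^2J}{\zeta},\qquad b=\frac{256\,\tau^2}{\varepsilon\eta},\qquad\kappa=\frac{2\tau}{b},\qquad\delta=e^{-b}.
\end{equation}
The rule has three steps.
\begin{enumerate}
\item For $l\in[L]$ and $j\in[J]$, let $A_{lj}(I)=\mathbb I\{G_l(I)\leq t_j\}$ and $H_{lj}=\mathcal H(bA_{lj})$.
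\item Form the weights
\begin{equation}\label{eq:weights}
W_{lj}=\Bigl(e^{\kappa(b/2-H_{lj})}+\sum_{k=1}^Le^{\kappa(H_{k,j-1}-b/2)}\Bigr)^{-1},
\end{equation}
where the sum is omitted for $j=1$.
\item Draw $(\lh,\jh)$ with probabilities proportional to $W_{lj}([n])$, and select candidate $\lh$.
\end{enumerate}
The weight $W_{lj}$ is large when candidate $l$ meets threshold $t_j$ and no candidate meets $t_{j-1}$, both in the smoothed sense. The last step amounts to adding independent Gumbel noise to $\log W_{lj}$ and maximizing. It is an exponential mechanism \citep{mcsherry}, with a score in the spirit of the shifted inverse mechanism of \citet{fang}.

\begin{theorem}[Ignorability for an arbitrary criterion]\label{thm:ignorable}
For every criterion and all independent $S_1,\ldots,S_n$, the rule $\lh$ is $\eta$-ignorable.
\end{theorem}

Let $q_l(a)=\inf\{x:\P(G_l([n]'')\leq x)\geq a\}$, where the probability is over both the data and the deletions. These are the population quantiles of the regret on a sample of about $(1-\varepsilon)^2n$ observations.

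\begin{theorem}[Accuracy for an arbitrary criterion]\label{thm:accuracy}
If $\min_lq_l(1-\delta)\leq n$, then with probability at least $1-\zeta$,
\begin{equation}\label{eq:accuracy}
q_{\lh}(\delta)\leq\max\Bigl\{2\min_lq_l(1-\delta),\ \frac1n\Bigr\}.
\end{equation}
\end{theorem}

The factor $2$ multiplies a regret, which for the best candidate is of the size of the fluctuations of the criterion. It does not affect the leading constant in the oracle inequalities below.

The construction also applies to tuning rules that do not minimize a criterion, such as a plug-in bandwidth or a stopping time for forward stepwise regression.

\begin{corollary}[Any tuning rule with ordered values]\label{cor:ordered}
Let $\lambda(S_I)$ be any statistic with values in $\lambda_1<\cdots<\lambda_J$. Run the three steps with $L=1$, this value of $J$, and $A_{1j}(I)=\mathbb I\{\lambda(S_I)\leq\lambda_j\}$. Then $\jh$ is $\eta$-ignorable. With probability at least $1-\zeta$, it takes a value $j$ for which
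\[
\P\bigl(\lambda(S_{[n]''})\leq\lambda_j\bigr)>\delta\qquad\text{and}\qquad\P\bigl(\lambda(S_{[n]''})\geq\lambda_j\bigr)>\delta .
\]
\end{corollary}

\subsection{Computing the rule via sampling}

\begin{proposition}[Monte Carlo version]\label{prop:mc}
Let $R=\lceil e^{3b}\rceil$. Draw $R$ independent copies of $[n]'$ and, from each, $R$ independent copies of $[n]''$. Replace the two expectations in \eqref{eq:smooth} by the corresponding averages. The resulting rule is $\eta$-ignorable, and Theorem \ref{thm:accuracy} holds for it with $2\zeta$ in place of $\zeta$.
\end{proposition}

This version evaluates the criterion $R^2$ times. The number is $n^{o(1)}$ if $L/\zeta$ is polylogarithmic in $n$ and $1/(\varepsilon\eta)\leq\sqrt{\log n}$.

\section{Inference after cross-validation}\label{sec:cv}

\subsection{$K$-fold cross-validation}

Let $S_i=(x_i,y_i)$ be i.i.d., and write $f^*(x)=\E[y\mid x]$ and $e=y-f^*(x)$. We are given $L$ learning algorithms, and $\hat f_l^{\,I}$ denotes the predictor that the $l$-th one returns from the sequence $S_I$. Partition $[n]$ in advance into folds $F_1,\ldots,F_K$ whose sizes differ by at most one. The cross-validation curve of a subsample is
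\[
\Err_l(I)=\frac1{|I|}\sum_{k=1}^K\ \sum_{i\in I\cap F_k}\bigl(y_i-\hat f_l^{\,I\setminus F_k}(x_i)\bigr)^2,
\]
with $\Err_l(\emptyset)=0$. We apply the rule of Section \ref{sec:rule} with $K\geq10$ and $\varepsilon=1/K$. By Theorem \ref{thm:ignorable} and Proposition \ref{prop:transfer}, inference designed for a fixed algorithm remains nearly valid. No assumption on the algorithms is needed for this.

\subsection{Proving an oracle inequality}

Let $\Loss_l(N)=\|\hat f_l^{\,[N]}-f^*\|_2$, where the norm is in $L^2$ of the law of $x$. Its square is the excess risk of algorithm $l$ trained on $N$ observations. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For the accuracy of the rule we make two assumptions, with a constant $B\geq2$.

\begin{itemize}
\item \textbf{Moment assumption:} Either $|e|\leq B$ and $|f-f^*|\leq B$ for every predictor $f$ that the algorithms can return, or $\|e\|_{\psi_2}\leq B$ and $\|f-f^*\|_{\psi_2}\leq B\|f-f^*\|_2<\infty$ for every such $f$.

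\item \textbf{Concentration assumption:} There are non-random $r_1,\ldots,r_L\geq0$, $\gamma\geq0$ and $u\in[0,B]$, with $r_*=r_{l^*}=\min_lr_l\leq B$, such that for every $N\in[(1-5/K)n,\,n]$ each of the inequalities
\[
\Loss_l(N)\geq(1-\gamma)r_l-u\quad(l\in[L]),\qquad\Loss_{l^*}(N)\leq(1+\gamma)r_*+u
\]
holds with probability at least $1-\delta^2$.
\end{itemize}
The rule does not use $B$, $r_l$, $\gamma$ or $u$.

\begin{theorem}[Oracle inequality for ignorable cross-validation]\label{thm:cv}
Suppose the moment and concentration assumptions hold. There are $c,C>0$, depending only on $B$, such that if $\gamma\leq c$ and $K^3b\leq cn$, then with probability at least $1-\zeta$,
\[
r_{\lh}\leq(1+C\gamma)\,r_*+Cu+\frac{CK\tau}{\sqrt{\eta n}} .
\]
\end{theorem}

\noindent\textbf{Example (least squares on a given set of models):} Let $(x,y)$ be centered and jointly Gaussian, with $\Var y$ bounded and $x$ nondegenerate. Let algorithm $l$ be least squares on a set $E_l$ of $d_l\leq n/4$ predictors. Write $a_l$ for the squared approximation error of this model and $\sigma_l^2$ for its residual variance. Then $\Loss_l(N)^2$ has the law of $a_l+\sigma_l^2\chi^2_{d_l}/\chi^2_{N-d_l+1}$, with independent $\chi^2$ variables. With probability at least $1-\delta^2$, the square root of each is within $C\sqrt b$ of the square root of its degrees of freedom. So if $K^3b\leq cn$, the concentration assumption holds with
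\[
r_l^2=a_l+\frac{\sigma_l^2d_l}{n-d_l},\qquad\gamma=\frac CK,\qquad u=C\sqrt{b/n},
\]
and Theorem \ref{thm:cv} applies for large $K$. For a fixed model, the textbook $t$-interval for a population regression coefficient is exact. Conditional on the selected model, the same interval, computed from all the data, has coverage at least $1-\alpha-\sqrt{\eta\alpha}$.

\section{Inference after cross-validated Lasso}\label{sec:lasso}

Let $y=x^\top\beta+\sigma\xi$, where $x\sim\mathcal N(0,\Sigma)$ in $\R^p$, $p\geq2$, and $\xi\sim\mathcal N(0,1)$ is independent of $x$. On a sample $(X,y)$ of size $N$, the Lasso with penalty $\lambda>0$ is
\[
\hat\beta_\lambda=\arg\min_{\beta'\in\R^p}\ \frac12\|y-X\beta'\|_2^2+\lambda\sqrt N\,\|\beta'\|_1 .
\]
Its loss is $\Loss_\lambda(N)=\|\hat\beta_\lambda-\beta\|_\Sigma$, where $\|v\|_\Sigma^2=v^\top\Sigma v$. We choose $\hat\lambda$ from a non-random grid $\Lambda$ of $L$ positive values by the rule of Section \ref{sec:cv}, and then fit the Lasso to all $n$ observations. Everything except the constant $B$ may depend on $n$.

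\begin{itemize}
\item \textbf{Design assumption:} $\Sigma$ has unit diagonal, and both $\sigma$ and the eigenvalues of $\Sigma$ lie in $[1/B,B]$.
\item \textbf{Sparsity assumption:} $\beta$ has at most $s$ nonzero entries, where $s\geq1$ and $s\,\omega^5=o(n)$ for $\omega=b+\log(np)$.
\item \textbf{Grid assumption:} $\Lambda$ contains a value between $\sigma\sqrt{2\log p}$ and $B\sigma\sqrt{\log(np)}$.
\end{itemize}
The grid may also contain arbitrarily small penalties, and there is no condition on the size of the nonzero coefficients.

\begin{theorem}[Valid pivot and oracle tuning for the Lasso]\label{thm:lasso}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Fix $\lambda\in\Lambda$, and let $M=(X,E,s_E)$ consist of the design and the active set and signs of $\hat\beta_\lambda$. Let $\mathcal P$ be the truncated Gaussian pivot of \citet{lee} for a coordinate of $(X_E^\top X_E)^{-1}X_E^\top X\beta$, computed with known $\sigma$ as if $\lambda$ had been fixed in advance. Under the design assumption, for every $n$,
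\[
\E\bigl[d^*(M)\mid\hat\lambda=\lambda\bigr]\leq\tfrac32\sqrt\eta .
\]
\item Suppose the three assumptions hold, $K\to\infty$, $\eta\to0$ and $\zeta\to0$. Then, with probability tending to one,
\[
\Loss_{\hat\lambda}(n)\leq(1+o(1))\min_{\lambda\in\Lambda}\Loss_\lambda(n)+\frac{CK\tau}{\sqrt{\eta n}},
\]
where $C$ depends only on $B$.
\end{enumerate}
\end{theorem}

\begin{remarks}
\item Take $L$ polylogarithmic in $n$, $\zeta=1/\log n$ and $K=1/\eta=\max\{10,\lceil\log\log n\rceil\}$. Then $b=O((\log\log n)^4)$, the sparsity assumption reads $s\log^5(np)=o(n)$, and the remainder in (b) is $O((\log\log n)^{5/2}/\sqrt n)$. For $p\geq n$ this is negligible compared with the usual rate $\sqrt{s\log p/n}$, even when $s=1$.
\item Part (a) bounds the conditional error on average over the selected models. By Markov's inequality, the realized model has conditional error at most $\eta^{1/4}$ with probability at least $1-\frac32\eta^{1/4}$.
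\item Any other procedure for a fixed penalty can be used in place of this pivot. For instance, Proposition \ref{prop:transfer} transfers the guarantee for the random design pivot of \citet[Section 3]{mxt}, and no covariance between the cross-validation curve and the test statistic has to be estimated.
\item Rates for the ordinary cross-validated Lasso are given by \citet{chetverikov}. Our proof of (b) compares the Lasso with its first-order approximation, an idea studied by \citet{bellec}, and treats small penalties by a separate lower bound on the loss.
\end{remarks}

\section{The price of ignorability}\label{sec:lower}

For fixed $\varepsilon$ and $\zeta$, and $L\geq\log n$, the parameter $b$ is of order $\log^2L/\eta$. It enters our results in three places: the squared remainder in Theorem \ref{thm:cv} is of order $b/n$, the quantile level in Theorem \ref{thm:accuracy} is $e^{-b}$, and the number of evaluations in Proposition \ref{prop:mc} is $e^{O(b)}$. The next theorem shows that this order is needed in each place.

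\begin{theorem}[Lower bounds]\label{thm:lower}
Let $L\geq4$. In (b) and (c), assume also that $n\geq L\log^2L/(16\eta)$.
\begin{enumerate}[label=(\alph*)]
\item Consider the model $y=x^\top\beta+\xi$ with independent $x\sim\mathcal N(0,I_L)$ and $\xi\sim\mathcal N(0,1)$. There are $L$ fixed linear predictors with the following property. For any rule that is $\eta$-ignorable under every $\beta$, there is a $\beta$ under which one predictor has loss zero, but the selected predictor has loss $\log L/\sqrt{2\eta n}$ with probability at least $1-L^{-1/2}$.

\item There is a criterion with the following property. For any rule that is $\eta$-ignorable under every i.i.d.\ law, there is such a law under which one candidate always has regret zero, every other candidate $k$ satisfies
\[
\P\bigl(G_k([n]'')=1\bigr)\geq1-\exp\Bigl(-\frac{\log^2L}{128\eta}\Bigr),
\]
and the rule selects one of these other candidates with probability at least $1-L^{-1/2}$.

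\item Suppose a rule sees the criterion and the data only through at most $R$ adaptively chosen evaluations $\Err(I)$ with $|I|\geq n/4$, and is $\eta$-ignorable for every criterion and every i.i.d.\ law. Suppose also that, for each $l$, it selects $l$ with probability at least $3/4$ when $\Err_k\equiv\mathbb I\{k\neq l\}$. Then
\[
R\geq\frac1{4L}\exp\Bigl(\frac{\log^2L}{128\eta}\Bigr).
\]
\end{enumerate}
\end{theorem}

In part (a) the concentration assumption holds with $\gamma=u=0$. Part (b) explains why that assumption involves the lower tails of the inferior candidates: an ignorable rule may be unable to discard a candidate that is good with very small probability. A related $\log^2L$ lower bound, for the sample complexity of replicable selection, appears in \citet{sdpi}.

\section{Conclusion}

For independent observations, any selection criterion can be randomized so that its choice is nearly independent of the entire data set. When the losses of the candidates concentrate, as they do for the sparse Gaussian Lasso, and the best loss is large compared with the remainder, the resulting cross-validation loses nothing to first order. Validity needs no assumption on the learning algorithms. Assumptions enter only in the oracle inequality.

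We have not determined the optimal dependence on the deletion rate $\varepsilon$. Also, by Theorem \ref{thm:lower}(c), a fast rule must use some structure of the criterion. Finding one for the Lasso that keeps the guarantee of Theorem \ref{thm:ignorable} is the main step toward practical use.

\appendix
\section{Proofs}\label{sec:proofs}

We use throughout that \eqref{eq:parameters} implies $\tau\geq1$, $b\geq2048\tau^2$ and $\kappa=\varepsilon\eta/(128\tau)\leq\eta/256$. The proofs of Theorem \ref{thm:ignorable} and of \eqref{eq:bad} below use only that $A_{lj}(I)\in\{0,1\}$ is a function of $S_I$ and that $A_{lJ}\equiv1$. They therefore also cover the setting of Corollary \ref{cor:ordered}.

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
Let $P$ be the law of $S$ and $Q$ its law given $\lh=l$. For an event $\mathcal A$, the Cauchy--Schwarz inequality gives
\[
|Q(\mathcal A)-P(\mathcal A)|=\frac{|\operatorname{Cov}(w_l,\mathbb I_{\mathcal A})|}{\E w_l}\leq\sqrt{\eta P(\mathcal A)(1-P(\mathcal A))}.
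\]
This proves (a) and shows that $\TV(P,Q)\leq\sqrt\eta/2$.

For (b), regard $P$ and $Q$ as laws of $(M,\mathcal P)$. Let $\tilde Q$ have the $M$-marginal of $Q$ and the conditional law of $\mathcal P$ given $M$ from $P$. Then $\TV(P,\tilde Q)\leq\TV(P,Q)$, so
\[
\E_Q\,\TV\bigl(Q(\cdot\mid M),P(\cdot\mid M)\bigr)=\TV(Q,\tilde Q)\leq\sqrt\eta .
\]
Hence $\E_Qd^*(M)\leq\E_Qd(M)+\sqrt\eta$. Since $0\leq d\leq1$, we also have $\E_Qd(M)\leq\E_Pd(M)+\sqrt\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ignorable}]
Fix the data. For a positive function $V$ on the subsets of $[n]$, define
\[
\mathcal D(V)=\Bigl(\sum_{i=1}^n\Bigl(\frac{V([n]\setminus i)}{V([n])}-1\Bigr)^2\Bigr)^{1/2}.
\]
Suppose $V_1,V_2,\ldots$ all satisfy $\mathcal D(V_k)\leq c<1$. The vector of relative differences of a positive linear combination of the $V_k$ is a convex combination of their vectors of relative differences. So every such linear combination has $\mathcal D\leq c$. Since $|(1+x)/(1+x')-1|\leq(|x|+|x'|)/(1-c)$ for $|x'|\leq c$, we also have
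\[
\mathcal D(1/V_1)\leq\frac c{1-c},\qquad\mathcal D(V_1/V_2)\leq\frac{2c}{1-c}.
\]

By Lemma \ref{lem:smooth}, the leave-one-out differences of $\kappa H_{lj}$ have Euclidean norm at most
\[
\rho=2\kappa\sqrt{b/\varepsilon}=\sqrt\eta/4\leq1/8 .
\]
Since $|e^x-1|\leq1.07|x|$ for $|x|\leq1/8$, it follows that $\mathcal D(e^{\pm\kappa H_{lj}})\leq c_1:=1.07\rho$. By \eqref{eq:weights}, $\mathcal D(W_{lj})\leq c_1/(1-c_1)$. For a nonempty set $\mathcal C$ of pairs, let
\[
w(I)=\sum_{(l,j)\in\mathcal C}W_{lj}(I)\Big/\sum_{l,j}W_{lj}(I).
\]
The bound for ratios gives $\mathcal D(w)\leq2c_1/(1-2c_1)\leq3\rho$, for every value of the data.

Now $w([n])=\P((\lh,\jh)\in\mathcal C\mid S)$, and $w([n]\setminus i)$ does not depend on $S_i$. The Efron--Stein inequality states that $\Var Z\leq\sum_i\E(Z-Z_i)^2$ for square-integrable functions $Z,Z_1,\ldots,Z_n$ of independent variables, whenever $Z_i$ does not depend on the $i$-th variable \citep[Theorem 3.1]{blm}. Thus
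\[
\Var w([n])\leq\E\bigl[w([n])^2\,\mathcal D(w)^2\bigr]\leq\frac{9\eta}{16}\,\E\bigl[w([n])^2\bigr].
\]
Rearranging and using $\eta\leq1/4$, we get
\begin{equation}\label{eq:slack}
\Var w([n])\leq\frac{2\eta}3\bigl(\E w([n])\bigr)^2 .
\end{equation}
Take $\mathcal C=\{l\}\times[J]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:accuracy} and Corollary \ref{cor:ordered}]
All set functions are evaluated at $[n]$. Let $\pi_{lj}=\P(A_{lj}([n]'')=1)$. Call a pair $(l,j)$ \emph{bad} if $\pi_{lj}\leq\delta$, or if $j\geq2$ and $\pi_{k,j-1}\geq1-\delta$ for some $k$. The set of bad pairs is not random. We claim that
\begin{equation}\label{eq:bad}
\P\bigl((\lh,\jh)\text{ is bad}\bigr)\leq\zeta .
\end{equation}

Since $H_{lJ}=b$, there is a smallest $j$ with $\max_lH_{lj}\geq b/2$. For this $j$ and a maximizing $l$, each term inside the parentheses in \eqref{eq:weights} is at most one. So $\sum_{l,j}W_{lj}\geq1/(2L)$ for every value of the data.

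Taking expectations over the data in \eqref{eq:sandwich} gives
\[
\E e^{H_{lj}}\leq1+e^b\pi_{lj},\qquad\E e^{b-H_{lj}}\leq1+e^b(1-\pi_{lj}).
\]
Recall that $\kappa b/2=\tau$, $\kappa\leq1$ and $0\leq H_{lj}\leq b$. By \eqref{eq:weights}, $W_{lj}\leq e^{-\tau}e^{H_{lj}}$, and $W_{lj}\leq e^{-\tau}e^{b-H_{k,j-1}}$ for every $k$ when $j\geq2$. Hence $\E W_{lj}\leq2e^{-\tau}$ for each bad pair. The probability in \eqref{eq:bad} is thus at most $2L\cdot LJ\cdot2e^{-\tau}=\zeta$.

For the theorem, let $j^*$ be the smallest $j$ with $t_j\geq\min_lq_l(1-\delta)$. Then $t_{j^*}$ is at most the right side of \eqref{eq:accuracy}, and every pair with $j>j^*$ is bad. If $(\lh,\jh)$ is not bad, then $\jh\leq j^*$ and $\pi_{\lh\jh}>\delta$, so $q_{\lh}(\delta)\leq t_{\jh}\leq t_{j^*}$.

For the corollary, ignorability follows from \eqref{eq:slack} with $\mathcal C=\{(1,j)\}$. The two displayed inequalities say that $(1,j)$ is not bad.
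\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mc}]
Fix the data and a pair $(l,j)$. For the $r$-th copy of $[n]'$, let $Y_r\in[1,e^b]$ be the exact inner expectation in \eqref{eq:smooth}, and let $\hat Y_r$ be its Monte Carlo estimate. By Hoeffding's inequality, each of the events
\[
|\hat Y_r-Y_r|>\frac12,\qquad\Bigl|\frac1R\sum_r\frac1{Y_r}-e^{-H_{lj}}\Bigr|>\frac{e^{-b}}2
\]
has probability at most $2\exp(-Re^{-2b}/2)$. So outside an event of probability $p_0\leq2LJ(R+1)\exp(-e^b/2)$, all estimates satisfy $|\hat H_{lj}-H_{lj}|\leq\log3$. In that case the probability of drawing any given pair changes by a factor in $[9^{-\kappa},9^\kappa]$. In every case $\hat H_{lj}\in[0,b]$, so the factor is at most $e^{2\kappa b}=e^{4\tau}$. Also
\[
p_0e^{4\tau}\leq6\exp(5\tau+3b-e^b/2)\leq1/b\leq\kappa .
\]
After averaging over the Monte Carlo draws, the probability of each pair given the data therefore changes by a factor in $[1-4\kappa,1+4\kappa]$. The bound \eqref{eq:bad} becomes at most $2\zeta$. By \eqref{eq:slack} and $\kappa\leq\eta/256$, the new selection probabilities $\tilde w_l$ satisfy
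\[
\frac{\E\tilde w_l^2}{(\E\tilde w_l)^2}\leq\Bigl(1+\frac{2\eta}3\Bigr)\Bigl(\frac{1+4\kappa}{1-4\kappa}\Bigr)^2\leq1+\eta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cv}]
Constants depend only on $B$. Put $a=\sqrt{Kb/n}=16K\tau/\sqrt{\eta n}$, so that $a\leq\sqrt c$. We bound the quantiles of $G_l(I)$ for $I=[n]''$.

The size $|I\cap F_k|$ is binomial with mean $(1-1/K)^2|F_k|\geq n/(4K)$. By Chernoff's bound, it is at least $(1-1/K)^3|F_k|$, except with probability $\exp(-n/(8K^3))\leq\delta^2$. When this holds for all $k$, each validation set has at least $n/(4K)$ elements, and each training set has at least $(1-5/K)n$.

Condition on such an $I$ and on the training set $S_{I\setminus F_k}$. Write $f=\hat f_l^{\,I\setminus F_k}$ and $\ell=\|f-f^*\|_2$. Let $V_{lk}$ be the average over $I\cap F_k$ of
\[
(y_i-f(x_i))^2-e_i^2=(f-f^*)(x_i)^2-2e_i\,(f-f^*)(x_i).
\]
These terms are i.i.d.\ with mean $\ell^2$. Under the first form of the moment assumption they are bounded by $3B^2$ and have variance at most $9B^2\ell^2$. Under the second they have sub-exponential norm at most $C(\ell^2+\ell)$. In both cases Bernstein's inequality gives $|V_{lk}-\ell^2|\leq C(a\ell^2+a\ell+a^2)$, except with probability $\delta^2$. For small $c$, completing the square turns this into
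\[
\bigl((1-Ca)\ell-Ca\bigr)_+^2-Ca^2\leq V_{lk}\leq\bigl((1+Ca)\ell+Ca\bigr)^2 .
\]

Given $I$, the concentration assumption applies to each training set. Put $\gamma_1=\gamma+a$, $u_1=u+a$, and
\[
\underline V(r)=\bigl((1-C\gamma_1)r-Cu_1\bigr)_+^2-Cu_1^2,\qquad\overline V=\bigl((1+C\gamma_1)r_*+Cu_1\bigr)^2 .
\]
Outside an event of probability at most $4KL\delta^2<\delta$, we have $V_{lk}\geq\underline V(r_l)$ for all $l,k$, and $V_{l^*k}\leq\overline V$ for all $k$. Up to a term that does not depend on $l$, $\Err_l(I)$ is a weighted average of $V_{l1},\ldots,V_{lK}$. Since $\underline V$ is nondecreasing, it follows that
\[
q_l(\delta)\geq\underline V(r_l)-\overline V\quad\text{for all }l,
\]
\[
q_{l^*}(1-\delta)\leq\overline V-\underline V(r_*)\leq C\bigl(\gamma_1r_*^2+u_1r_*+u_1^2\bigr).
\]
The last bound is at most a constant, and hence at most $n$ for small $c$. By Theorem \ref{thm:accuracy} and $1/n\leq a^2$, with probability at least $1-\zeta$,
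\[
\underline V(r_{\lh})\leq\overline V+C\bigl(\gamma_1r_*^2+u_1r_*+u_1^2\bigr)\leq\bigl((1+C'\gamma_1)r_*+C'u_1\bigr)^2 .
\]
Solving for $r_{\lh}$ gives $r_{\lh}\leq(1+C''\gamma_1)r_*+C''u_1$. This is the claim, because $ar_*\leq Ba$.
\end{proof}

The next lemma verifies the concentration assumption for the Lasso.

\begin{lemma}[Loss of the Lasso at every penalty]\label{lem:lasso}
Suppose the design and sparsity assumptions hold, and let $n$ be large. Put
\[
\gamma=C\bigl(K^{-1}+(s\omega^5/n)^{1/4}\bigr),\qquad u=C\sqrt{b/n},\qquad\bar r=c\,\omega\sqrt{s/n},
\]
for suitable $c,C>0$ depending only on $B$. There are non-random $\lambda_0\in[0,\sigma\sqrt{2\log p}]$ and $r_\lambda$ such that, for each $\lambda>0$ and $N\in[(1-5/K)n,n]$, with probability at least $1-\delta^2$,
\[
|\Loss_\lambda(N)-r_\lambda|\leq\gamma r_\lambda+u\quad\text{if }\lambda\geq\lambda_0,\qquad\Loss_\lambda(N)\geq\bar r\quad\text{if }\lambda<\lambda_0 .
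\]
Moreover, $r_\lambda\leq C\sqrt{s\omega/n}$ for $\sigma\sqrt{2\log p}\leq\lambda\leq B\sigma\sqrt{\log(np)}$.
\end{lemma}

\begin{proof}
By rescaling we may take $\sigma=1$. We use three known facts.
\begin{enumerate}[label=(\roman*)]
\item A $1$-Lipschitz function of a standard Gaussian vector has variance at most one, and deviates from its mean by more than $\sqrt{2x}$ with probability at most $2e^{-x}$ \citep[Theorems 3.20 and 5.6]{blm}.
\item Let $\Gamma$ be an $N\times p$ standard Gaussian matrix, $g\sim\mathcal N(0,I_p)$, and $T\subset\R^p$ a bounded set. For $x\geq1$, with probability at least $1-e^{-x}$,
\[
\sup_{v\in T}\bigl|\|\Gamma v\|_2-\sqrt N\|v\|_2\bigr|\leq C\Bigl(\E\sup_{v\in T}|g^\top v|+\sqrt x\,\sup_{v\in T}\|v\|_2\Bigr)
\]
\citep{liaw}.
\item If $X$ has a density, then almost surely the Lasso solution is unique and has at most $N$ nonzero entries \citep{unique}.
\end{enumerate}

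\emph{Step 1: the two objectives.} Let $\xi\in\R^N$ be the noise vector, $\theta=\|\xi\|_2/\sqrt N$, and $Z=X^\top\xi/\|\xi\|_2\sim\mathcal N(0,\Sigma)$. Put $h(v)=\lambda(\|\sqrt N\beta+v\|_1-\|\sqrt N\beta\|_1)$. Then $\hat v=\sqrt N(\hat\beta_\lambda-\beta)$ minimizes
\[
Q(v)=\frac{\|Xv\|_2^2}{2N}-\theta Z^\top v+h(v).
\]
We compare it with the minimizer $v^*$ of $Q^*(v)=\frac12\|v\|_\Sigma^2-Z^\top v+h(v)$. The vector $\Sigma^{1/2}v^*$ is the proximal map of a convex function evaluated at the standard Gaussian vector $\Sigma^{-1/2}Z$. So $\|v^*\|_\Sigma$ is a $1$-Lipschitz function of that vector. We also note that
\begin{equation}\label{eq:penalty}
h(v)\geq\lambda\|v\|_1-2\lambda\sqrt s\,\|v\|_2 .
\end{equation}

\emph{Step 2: the threshold $\lambda_0$.} For $t\in\R$, let $D(t)^2=\sum_j(|Z_j|-t)_+^2$ and $m(t)^2=\E D(t)^2$. With $\phi$ the standard normal density, for $t\geq0$,
\[
m(t)^2=2p\int_0^\infty x^2\phi(t+x)\,dx\leq pe^{-t^2/2}.
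\]
For $t\geq0$ and $0\leq d\leq1$ we have
\begin{equation}\label{eq:shift}
m(t-d)^2\leq Ce^{dt}m(t)^2 .
\end{equation}
Indeed, if $t<d$, both sides are of order $p$. If $t\geq d$, then $\phi(t-d+x)\leq e^{dt+x}\phi(t+x)$. The density on $(0,\infty)$ proportional to $x^2\phi(t+x)$ is stochastically decreasing in $t$, so the mean of $e^x$ under it is bounded by a constant.

Let $m_0=\sqrt{s\omega^3}$, $d=\omega^{-1/2}$ and $\lambda_0=\inf\{t\geq0:m(t)\leq m_0\}$. Then $\lambda_0\leq\sqrt{2\log p}\leq\sqrt{2\omega}$, and $m(\lambda_0)=m_0$ if $\lambda_0>0$. By \eqref{eq:shift}, $m(\lambda_0-2d)\leq Cm_0$, and $m(\lambda_0+d)\geq cm_0$ if $\lambda_0>0$.

\emph{Step 3: a good event.} Each $D(t)$ is a $\sqrt B$-Lipschitz function of $\Sigma^{-1/2}Z$, and $\sqrt b=o(m_0)$. By (i), and by (ii) with $T=\{\Sigma^{1/2}v:\|v\|_1\leq1\}$, the following hold together with probability at least $1-\delta^2$:
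\begin{gather}
|\theta-1|\leq C\sqrt{b/n},\qquad\|Z\|_\infty\leq C\sqrt\omega,\qquad\bigl|\|v^*\|_\Sigma-\E\|v^*\|_\Sigma\bigr|\leq C\sqrt b,\label{eq:good1}\\
D(\lambda_0-2d)\leq Cm_0,\qquad D(\lambda_0+d)\geq cm_0\ \text{ if }\lambda_0>0,\label{eq:good2}\\
\bigl|N^{-1/2}\|Xv\|_2-\|v\|_\Sigma\bigr|\leq C\sqrt{\omega/n}\,\|v\|_1\quad\text{for all }v\in\R^p.\label{eq:good3}
\end{gather}
We work on this event. Since $\omega^3=o(n)$, it implies $|\theta-1|\|Z\|_\infty\leq d$.

\emph{Step 4: penalties $\lambda\geq\lambda_0$.} For $\theta'\in\{1,\theta\}$,
\[
|\theta'Z_j|\leq|Z_j|+d\leq\lambda_0-d+(|Z_j|-\lambda_0+2d)_+ .
\]
So $\theta'Z^\top v\leq(\lambda_0-d)\|v\|_1+Cm_0\|v\|_2$ by \eqref{eq:good2}. If $Q(v)\leq0$ or $Q^*(v)\leq0$, then \eqref{eq:penalty} gives
\[
(\lambda-\lambda_0+d)\|v\|_1\leq(2\lambda\sqrt s+Cm_0)\|v\|_2 .
\]
Since $\lambda/(\lambda-\lambda_0+d)\leq1+\lambda_0/d\leq C\omega$, such a $v$ satisfies $\|v\|_1\leq C\sqrt s\,\omega^2\|v\|_\Sigma$. This applies to $\hat v$ and $v^*$, because $Q(0)=Q^*(0)=0$. Put $\gamma_0=(s\omega^5/n)^{1/2}=o(1)$. By \eqref{eq:good1} and \eqref{eq:good3}, both vectors satisfy
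\[
|Q(v)-Q^*(v)|\leq C\gamma_0\bigl(\|v\|_\Sigma^2+\sqrt b\,\|v\|_\Sigma\bigr)\leq C\gamma_0\bigl(\|v\|_\Sigma^2+b\bigr).
\]
Strong convexity of $Q^*$ and $Q(\hat v)\leq Q(v^*)$ now give
\[
\tfrac12\|\hat v-v^*\|_\Sigma^2\leq Q^*(\hat v)-Q^*(v^*)\leq C\gamma_0\bigl(\|\hat v\|_\Sigma^2+\|v^*\|_\Sigma^2+b\bigr).
\]
Hence $\|\hat v-v^*\|_\Sigma\leq C\sqrt{\gamma_0}\,(\|v^*\|_\Sigma+\sqrt b)$. With $z_N=v^*/\sqrt N$, \eqref{eq:good1} yields
\begin{equation}\label{eq:lossN}
\bigl|\Loss_\lambda(N)-\E\|z_N\|_\Sigma\bigr|\leq C\sqrt{\gamma_0}\,\E\|z_N\|_\Sigma+C\sqrt{b/n}.
\end{equation}

We next remove the dependence on $N$. The vector $z_N$ minimizes $\frac12\|z\|_\Sigma^2+N^{-1/2}\varphi(z)$, where $\varphi(z)=\lambda\|\beta+z\|_1-Z^\top z$. The law of $Z$ does not depend on $N$, so we may define $z_N$ and $z_n$ from the same $Z$. Since $-\sqrt N\Sigma z_N\in\partial\varphi(z_N)$, monotonicity of $\partial\varphi$ gives $(\sqrt Nz_N-\sqrt nz_n)^\top\Sigma(z_N-z_n)\leq0$. By Cauchy--Schwarz,
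\[
\bigl(\sqrt N\|z_N\|_\Sigma-\sqrt n\|z_n\|_\Sigma\bigr)\bigl(\|z_N\|_\Sigma-\|z_n\|_\Sigma\bigr)\leq0 .
\]
Thus $\|z_n\|_\Sigma\leq\|z_N\|_\Sigma\leq\sqrt{n/N}\,\|z_n\|_\Sigma$. As $\sqrt{n/N}\leq1+C/K$, \eqref{eq:lossN} proves the first claim with $r_\lambda=\E\|z_n\|_\Sigma$.

For the last claim of the lemma, use $Q^*(v^*)\leq0$, \eqref{eq:penalty} and $Z^\top v\leq\lambda\|v\|_1+D(\lambda)\|v\|_2$. These give $\|v^*\|_\Sigma\leq C(\lambda\sqrt s+D(\lambda))$ for every value of $Z$. Take expectations, and note that $m(\lambda)\leq1$ for $\lambda\geq\sqrt{2\log p}$.

\emph{Step 5: penalties $\lambda<\lambda_0$.} Here $\lambda_0>0$. Define $a\in\R^p$ by $a_j=\operatorname{sign}(Z_j)(|Z_j|-\lambda_0-d)_+$. By \eqref{eq:good2}, $\|a\|_2\geq cm_0$, and $a$ has at most $D(\lambda_0)^2/d^2\leq Cs\omega^4$ nonzero entries. So \eqref{eq:good3} gives $\|Xa\|_2\leq C\sqrt N\|a\|_2$.

The optimality conditions for $Q$ imply $\|\theta Z-X^\top X\hat v/N\|_\infty\leq\lambda$. For each $j$ with $a_j\neq0$, it follows that
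\[
\operatorname{sign}(Z_j)\,(X^\top X\hat v/N)_j\geq\theta|Z_j|-\lambda\geq|a_j| .
\]
Therefore $\|a\|_2^2\leq(Xa)^\top X\hat v/N\leq C\|a\|_2\,\|X\hat v\|_2/\sqrt N$, and so $\|X\hat v\|_2/\sqrt N\geq cm_0$. By (iii), $\hat v$ has at most $N+s\leq2N$ nonzero entries. Then \eqref{eq:good3} gives $\|X\hat v\|_2/\sqrt N\leq C\sqrt\omega\,\|\hat v\|_\Sigma$. Hence $\Loss_\lambda(N)\geq cm_0/\sqrt{\omega n}=\bar r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lasso}]
(a) For a fixed penalty and known $\sigma$, the truncated Gaussian pivot is exactly uniform given the design, the active set and the signs \citep{lee}. So $d(M)=0$, and the claim follows from Theorem \ref{thm:ignorable} and Proposition \ref{prop:transfer}(b).

(b) The second form of the moment assumption holds, because the predictors are linear and the data are Gaussian. Take $r_\lambda$ from Lemma \ref{lem:lasso} for $\lambda\geq\lambda_0$, and set $r_\lambda=\bar r$ for $\lambda<\lambda_0$. By the grid assumption, $r_*\leq C\sqrt{s\omega/n}=o(\bar r)$. So for large $n$ the minimum is attained at a penalty $\lambda\geq\lambda_0$, and the concentration assumption holds with $\gamma=o(1)$ and $u=C\sqrt{b/n}$. Also $K=b\eta/(256\tau^2)=o(\omega)$, so $K^3b=o(n)$. By Theorem \ref{thm:cv}, with probability at least $1-\zeta$,
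\[
r_{\hat\lambda}\leq(1+o(1))r_*+C\sqrt{Kb/n}.
\]
The right side is $o(\bar r)$, so on this event $\hat\lambda\geq\lambda_0$.

Finally, apply Lemma \ref{lem:lasso} with $N=n$ to all $\lambda\in\Lambda$ at once. The total failure probability is at most $L\delta^2\to0$. We obtain $\Loss_{\hat\lambda}(n)\leq(1+\gamma)r_{\hat\lambda}+u$ and $\min_\lambda\Loss_\lambda(n)\geq(1-\gamma)r_*-u$. Since $\sqrt{Kb/n}=16K\tau/\sqrt{\eta n}$, the three inequalities give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $P_\theta$ be a one-parameter family of laws for one observation, with Fisher information $\mathcal I(\theta)$. The two families used below are Gaussian and finitely supported, so we may differentiate under the expectation. Suppose a rule is $\eta$-ignorable under each $P_\theta$, and put $p_l(\theta)=\E_\theta w_l(S)$. Then $p_l'(\theta)$ is the covariance of $w_l(S)$ with the score of the sample, so $|p_l'(\theta)|\leq p_l(\theta)\sqrt{\eta n\mathcal I(\theta)}$. By Gr\"onwall's inequality,
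\begin{equation}\label{eq:path}
p_l(\theta_1)\leq p_l(\theta_0)\exp\Bigl|\int_{\theta_0}^{\theta_1}\sqrt{\eta n\mathcal I(\theta)}\,d\theta\Bigr| .
\end{equation}

(a) Let $\Delta=\log L/(2\sqrt{\eta n})$, and let the $l$-th predictor be $\Delta$ times the $l$-th coordinate of $x$. Under $\beta=0$, some $l$ is selected with probability at most $1/L$. Move the $l$-th coordinate of $\beta$ from $0$ to $\Delta$. Along this path $\mathcal I=1$, so by \eqref{eq:path} the rule selects $l$ with probability at most $L^{-1/2}$ at the endpoint. There, predictor $l$ has loss zero and every other predictor has loss $\sqrt2\Delta$.

(b) Let the observations take values in $\{0,1,\ldots,L\}$, and let $\Err_k(I)=\mathbb I\{S_i=k\text{ for some }i\in I\}$. Put $\mu=\log^2L/(32\eta)$, so that $L\mu/n\leq1/2$. Under the law that gives mass $\mu/n$ to each of $1,\ldots,L$ and the rest to $0$, some $l$ is selected with probability at most $1/L$. Let $P_\theta$ give mass $\theta\in[0,\mu/n]$ to this $l$, mass $\mu/n$ to each other nonzero value, and the rest to $0$. Then $\mathcal I(\theta)\leq2/\theta$, and
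\[
\int_0^{\mu/n}\sqrt{2\eta n/\theta}\,d\theta=2\sqrt{2\eta\mu}=\tfrac12\log L .
\]
Since $p_l$ is a polynomial in $\theta$, \eqref{eq:path} extends to $\theta_1=0$ and gives $p_l(0)\leq L^{-1/2}$. Under $P_0$, candidate $l$ has criterion value zero, and hence regret zero, on every subsample. For $k\neq l$,
\[
\P\bigl(G_k([n]'')\neq1\bigr)=\Bigl(1-\frac{(1-\varepsilon)^2\mu}n\Bigr)^n\leq e^{-\mu/4}.
\]

(c) Take the criterion, the index $l$ and the law $P_0$ from (b), so that $l$ is selected with probability at most $L^{-1/2}\leq1/2$. Run the rule a second time, with the same internal randomness, against the constant criterion $\mathbb I\{k\neq l\}$. The sets $I$ queried in the second run are independent of the data. For each of them, the two criteria agree unless some $k\in[L]\setminus\{l\}$ is absent from $S_I$, which has probability at most $L(1-\mu/n)^{n/4}\leq Le^{-\mu/4}$. If the criteria agree on all of these sets, the two runs have the same output. Hence $3/4-RLe^{-\mu/4}\leq1/2$, which is the claim.
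\end{proof}

\end{document}
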